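# How Many Clusters Must a Merge Certificate Watch at Once?

Claude

*Autonomous unpublished manuscript*

## Tight Bounds for Bounded-Order Monitoring

**Abstract.** A clustering can be certified against distribution shift by computing its distance to the nearest monitored split or merge event. The certificate of Bayati, Salapaka, and Talebi does this exactly, with one semidefinite program (SDP) per event. Since there are exponentially many possible merges, it is natural to monitor only collections of at most $k$ clusters. We determine how much this loses in $\mathbb R^d$. The loss is the worst-case factor by which the monitored collections overestimate the temperature of the first merge. It is asymptotically $d^{1-\alpha}$ for $k=d^\alpha$ with $0<\alpha<1$, and $\ln d/\ln\ln d$ for $k=d$. Beyond that it descends through the integers, dropping from $N+1$ to $N$ when $k$ is of order $d^{1+1/N}$. Thus any fixed factor below two requires $k$ of order $d^2$, although order $d$ suffices for equal masses. We also determine the loss up to absolute constants for every $d$, $k$, and mass imbalance. Finally, we construct $2^{\Omega(d)}$ point clusters of almost equal mass whose first merge involves all of them. This exponential order is optimal when the clusters are stable by a fixed margin.

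## 1 Introduction

A committed clustering may need revision when its population changes. Bayati, Salapaka, and Talebi (2026) measure how far away such a revision is. At a temperature $T$, they call a distribution *stable* if its variance is below $T/2$ in every direction. A cluster splits when it loses stability, and a collection of clusters merges when its pooled distribution reaches the stability threshold. They compute the smallest structured shift that causes each event, and take the minimum over a prescribed list of events as a certificate.

The list matters. A clustering with $M$ clusters has $2^M-M-1$ possible merges, and their experiments monitor only pairs. One might hope that pairs, or collections of moderate size, already control all the others. This leads to our question: *how large must the monitored collections be for the certificate to protect against every merge?*

Pairs can fail because pooling averages variance over directions. At the vertices of a regular simplex, the whole population has a much smaller top variance than any pair. This example suggests that about $d$ clusters are needed, and spectral sparsification suggests that about $d$ are enough.

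The second suggestion is false, because a merge cannot reweight its members. A population may owe its stability to averaging over several groups, each made of much lighter clusters than the one before. A small collection then cannot balance the groups. Mass ratios much larger than $d$ do not make matters worse, since a heavy cluster can then absorb a light one. The competition between these two effects determines the answer.

We call the worst-case loss the *monitoring gap* and prove four results about it.

1. **Certificates from small collections.** Testing small collections at a temperature raised by the gap certifies against all merges. Every smaller factor fails in one more dimension.
2. **Integer thresholds.** For every $N$, we locate the order $k$ at which the gap drops from $N+1$ to $N$, up to constants that depend only on the accuracy.
3. **The full tradeoff.** We determine the gap up to absolute constants for all dimensions, orders, and mass imbalances.
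4. **Exact monitoring.** Removing the gap entirely requires collections of size $2^{\Omega(d)}$. Size $2^{O(d)}$ finds the first merge temperature when the clusters have a fixed stability margin.

**Related work.** The covariance criterion comes from deterministic annealing (Rose, 1998). Bayati et al. (2026) leave the monitored family to the application and make no claim about other merges. We use their radii unchanged and study the choice of family. We know of no earlier bounds on the monitoring gap.

The closest results concern spectral sparsification. When weights may be changed, $O(d/\varepsilon^2)$ terms approximate a sum of positive semidefinite matrices (Batson, Spielman, and Srivastava, 2012; de Carli Silva, Harvey, and Sato, 2016). Friedland (2026) treats additional exact linear constraints, and Friedland and Youssef (2016) obtain equal weights after normalizing the vectors. For equal masses, the order $1+d/k$ of our gap is essentially a column selection bound of Kashin–Tzafriri type; see Youssef (2012). Our Lemma 7 is a routine variant of these results and uses Youssef's weighted barrier. The new phenomena come from unequal weights that cannot be changed.

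Our exponential example is related to prime tight frames, which have no tight proper subframe (Lemvig, Miller, and Okoudjou, 2014). Here a subcollection is recentered at its own mean, so it can have smaller covariance without being tight. We use a code to exclude this. The matching upper bound applies Rose's Hessian computation to a Gaussian reweighting, in the spirit of the measure decompositions of Eldan (2018).

**Notation.** Norms are Euclidean, $[M]=\{1,\dots,M\}$, and $\preceq$ is the semidefinite order. The covariance of a distribution $q$ is $C(q)$. We write $f\asymp g$ for equality up to absolute constant factors, and $f\sim g$ if $f/g\to1$. The positive constants $c_\varepsilon,c'_\varepsilon$ depend only on $\varepsilon$.

## 2 Background and Problem Formulation

**Critical temperatures.** A *clustering* consists of $M\ge2$ distributions $q^j$ on $\mathbb R^d$ with finite second moments, and masses $m_j>0$ summing to one. Its *imbalance* is $\max_{i,j}m_i/m_j$. A *point cluster* is a Dirac mass. For nonempty $A\subseteq[M]$, put
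$$
m_A=\sum_{j\in A}m_j,\qquad q^A=\sum_{j\in A}\frac{m_j}{m_A}q^j,\qquad \lambda(A)=\lambda_{\max}(C(q^A)).
$$
Then $q^A$ is stable for $T>2\lambda(A)$ and unstable for $T<2\lambda(A)$. A *collection* is a set $A$ with $|A|\ge2$. For a *monitoring order* $k\ge2$, define
$$
T_{\rm s}=2\max_j\lambda(\{j\}),\qquad T_k=2\min_{2\le|A|\le k}\lambda(A),\qquad T_\infty=2\min_{|A|\ge2}\lambda(A).
$$
The clustering avoids all events when $T_{\rm s}<T<T_\infty$. Monitoring of order $k$ sees no event when $T_{\rm s}<T<T_k$.

**Definition 1 (Monitoring gap).** For $\beta\in[1,\infty]$, let $\kappa(d,k,\beta)$ be the least number such that every clustering in $\mathbb R^d$ with imbalance at most $\beta$ satisfies
$$
T_k\le\kappa(d,k,\beta)\,\max\{T_{\rm s},T_\infty\}.
$$

Whenever some temperature avoids all events, the maximum equals $T_\infty$. Section 4 shows why $T_{\rm s}$ must appear in general.

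**Certificates.** Fix a subspace $\mathcal U\ne\{0\}$. A structured shift keeps the labels and moves each point by a vector in $\mathcal U$. Its size is the root-mean-square displacement of the population. Let $R^{\rm s}_{\mathcal U}(T)$ be the infimal size of a shift after which $T_{\rm s}\ge T$. Let $R^k_{\mathcal U}(T)$ be the infimal size of a shift after which $T_k\le T$. Bayati et al. express these as minima of mass-weighted split and merge radii, each given by an SDP.

The *complete certificate* and its order-$k$ substitute are
$$
R_{\mathcal U}(T)=\min\{R^{\rm s}_{\mathcal U}(T),R^\infty_{\mathcal U}(T)\},\qquad
\widehat R_{\mathcal U}(T;k,\theta)=\min\{R^{\rm s}_{\mathcal U}(T),R^k_{\mathcal U}(\theta T)\}.
$$
The substitute tests merges at the raised temperature $\theta T$ and needs $O(M^k)$ SDPs.

## 3 Main Results: The Monitoring Gap and Its Thresholds

We first show that the gap is the temperature factor needed for a valid certificate.

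**Proposition 2.**

(i) *If $\theta\ge\kappa(d,k,\beta)$, then $\widehat R_{\mathcal U}(T;k,\theta)\le R_{\mathcal U}(T)$ for every $T$, every $\mathcal U$, and every clustering in $\mathbb R^d$ with imbalance at most $\beta$.*

(ii) *If $1\le\theta<\kappa(d,k,\beta)$, there are $T,r_0>0$, a line $\mathcal U\subset\mathbb R^{d+1}$, and a family of clusterings in $\mathbb R^{d+1}$ with imbalance at most $\beta$, each satisfying*
$$
T_{\rm s}<T<T_\infty,\qquad R^k_{\mathcal U}(\theta T)=\infty,\qquad \widehat R_{\mathcal U}(T;k,\theta)=r_0,
$$
*on which $R_{\mathcal U}(T)$ takes arbitrarily small values.*

*Proof.* See Appendix B.1. ∎

**The Approximate Problem.** Define
$$
\gamma=\min\{\beta,d\},\qquad b=\ln(2\gamma),\qquad K_N=\frac dN\,\gamma^{1/N}.
$$
Our main theorem says that the gap drops from $N+1$ to $N$ at order $K_N$.

**Theorem 3.** *Let $\varepsilon\in(0,1)$. For all integers $d,N\ge1$ and $k\ge2$, and all $\beta\in[1,\infty]$,*
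$$
\begin{aligned}
k\le c_\varepsilon K_N&\quad\Longrightarrow\quad\kappa(d,k,\beta)\ge(1-\varepsilon)(N+1),\\
k\ge c'_\varepsilon K_N&\quad\Longrightarrow\quad\kappa(d,k,\beta)\le(1+\varepsilon)N.
\end{aligned}
$$
*The lower bound holds already for point clusters.*

*Proof.* See Appendices B.2 and B.3. ∎

At low orders, the regular simplex is asymptotically the worst example.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ and all $d,k,\beta$,*
$$
\max\Big\{1,\frac{d+1}{k}\Big\}\le\kappa(d,k,\beta)\le(1+\varepsilon)\frac dk+c'_\varepsilon b .
$$

*Proof.* See Appendix B.4. ∎

Together, the two theorems cover every parameter range.

**Corollary 5.** *For all $d,k,\beta$,*
$$
\kappa(d,k,\beta)\asymp1+\frac{b}{\ln(1+kb/d)}.
$$
*Moreover, for fixed $\alpha>0$ and $d\to\infty$,*
$$
\kappa(d,\lceil d^\alpha\rceil,\infty)\sim
\begin{cases}
d^{1-\alpha},&\alpha<1,\\[2pt]
\ln d/\ln\ln d,&\alpha=1,\\[2pt]
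\big\lceil\frac1{\alpha-1}\big\rceil,&\alpha>1\text{ and }\frac1{\alpha-1}\notin\mathbb N.
\end{cases}
$$

*Proof.* See Appendix B.5. ∎

For example, the gap tends to $2$ throughout $3/2<\alpha<2$. Raising the order from $d^{1.51}$ to $d^{1.99}$ gives no asymptotic improvement in the worst case.

**The Exact Problem.** The gap tends to one when $k/d^2\to\infty$. It nevertheless exceeds one until $k$ is exponential, even for almost equal masses.

**Theorem 6.**

(i) *For all sufficiently large $d$ and every $\beta>1$, there is a clustering of $M\ge2^{d/20}$ point clusters in $\mathbb R^d$, with imbalance at most $\beta$, such that $T_{M-1}>T_\infty>0$.*

(ii) *There is an absolute constant $c'$ with the following property. If a clustering in $\mathbb R^d$ has $T_{\rm s}\le(1-\eta)T_\infty$ for some $\eta\in(0,1]$, then $T_k=T_\infty$ for all $k\ge2^{c'd/\eta}$.*

*Proof.* See Appendices B.6 and B.7. ∎

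By Proposition 2(ii) with $\theta=1$, an arbitrarily small shift in $\mathbb R^{d+1}$ can therefore cause a merge even though every merge of fewer than $2^{d/20}$ clusters is infeasible at any budget.

## 4 Examples

**A simplex in dimension 64.** Place $65$ point clusters of equal mass at the standard basis vectors of $\mathbb R^{65}$, whose affine hull has dimension $64$. The covariance of $a$ of them has $a-1$ nonzero eigenvalues, all equal to $1/a$. Hence $T_2=1$ and $T_\infty=2/65$.

For unrestricted shifts and $T<2/a$, the cheapest merge contracts the collection about its mean. Its mass-weighted radius is $\sqrt{(a-1)/65}\,(1-\sqrt{aT/2})$. The mass-weighted split radius is $\sqrt{T/130}$. At $T=0.0307$, monitoring splits and pairs gives about $15.4\cdot10^{-3}$, while the complete certificate is at most $1.12\cdot10^{-3}$. For $2/65\le T<1$, the former is positive and the latter is zero.

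**Nearly critical clusters.** Without $T_{\rm s}$ in Definition 1, the gap would be of order at least $d$ for every $k$. For each $s\in[d]$, take a layer of $k^s$ clusters, each with mass $k^{-s}/d$ and covariance $e_se_s^\top$. Give them distinct means on the segment $[2,3]e_s$. The population's second moment is at most $(10/d)I$, so $T_\infty\le20/d$.

In a collection of at most $k$ clusters, the first layer present, say $s$, has a mass fraction $p\ge1/2$. The variance along $e_s$ is at least $p(1+v)+4p(1-p)$, where $v$ is the variance of the selected means in that layer. This exceeds $1$ if $p<1$. It also does if $p=1$, because then $v>0$. Thus $T_k>2=T_{\rm s}$.

## 5 Conclusion and discussion

We have determined how well small merges control all merges. For arbitrary masses, a constant temperature factor $N+\varepsilon$, with $0<\varepsilon<1$, requires and is achieved by order $\Theta_{N,\varepsilon}(d^{1+1/N})$. A factor of exactly one requires exponential order. These are worst-case limits on monitoring by size. They do not rule out algorithms that choose large collections from the data.

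Two questions remain open. One is the profile of the gap when $k$ is a fixed multiple of $K_N$. The other is whether Theorem 6(i) holds with exactly equal masses.

## Appendix A: Selection and normalization

### A.1 Selecting distinct matrices

**Lemma 7.** *Let $V_1,\dots,V_n\succeq0$, and let $\nu$ be a probability vector with all $\nu_i\le p$. Suppose that $\Sigma=\sum_i\nu_iV_i$ satisfies $\Sigma\preceq\sigma^2I$ and $\operatorname{tr}\Sigma\le t$, where $\sigma,t>0$. For every positive integer $r$ with $rp<1$, there is a set $S$ of $r$ indices such that*
$$
\frac1r\sum_{i\in S}V_i\preceq\frac{(\sigma+\sqrt{t/r})^2}{1-rp}\,I .
$$

*Proof.* If $\Sigma=0$, take any $r$ indices in the support of $\nu$. Otherwise set
$$
z=1-rp,\qquad s=\sigma\sqrt r+\sqrt t,\qquad \phi=\frac{z\sqrt t}{s},\qquad\delta=\frac{\sigma s}{z\sqrt r},
$$
so that $\sigma^2/\delta+\phi=z$. Let $H$ be the sum of the matrices chosen so far. We maintain
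$$
H\prec uI,\qquad\Phi_u(H):=\operatorname{tr}\big(\Sigma(uI-H)^{-1}\big)\le\phi .
$$
This holds initially with $H=0$ and $u=t/\phi$. Each step adds one matrix and increases $u$ by $\delta$.

Let $Y=((u+\delta)I-H)^{-1}$ and $g=\Phi_u(H)-\Phi_{u+\delta}(H)$. Since $(uI-H)^{-1}-Y\succeq\delta Y^2$, we have $g\ge\delta\operatorname{tr}(\Sigma Y^2)>0$. The linear functional
$$
f(V)=\operatorname{tr}(\Sigma YVY)/g+\operatorname{tr}(YV)
$$
is nonnegative on positive semidefinite matrices, and
$$
f(\Sigma)\le\sigma^2\operatorname{tr}(\Sigma Y^2)/g+\Phi_{u+\delta}(H)<\sigma^2/\delta+\phi=z .
$$
The unused indices have $\nu$-mass at least $z$, so one of them has $f(V_i)<1$.

For this index, $X=Y^{1/2}V_iY^{1/2}$ has trace $\tau<1$. Hence $H+V_i\prec(u+\delta)I$ and $(I-X)^{-1}\preceq I+X/(1-\tau)$. It follows that
$$
\Phi_{u+\delta}(H+V_i)\le\Phi_{u+\delta}(H)+\frac{\operatorname{tr}(\Sigma YV_iY)}{1-\tau}\le\Phi_{u+\delta}(H)+g\le\phi .
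$$
After $r$ steps, $u=t/\phi+r\delta=s^2/z$, which gives the claim. ∎

### A.2 Normalized clusterings

If $T_\infty=0$, two clusters are the same point mass and $T_2=0$. Otherwise, to bound $\kappa$ from above, rescale space so that $\max\{T_{\rm s},T_\infty\}=2$. Keep only a collection attaining $T_\infty$, rescale its total mass to one, and move its mean to the origin. Deleting clusters cannot decrease $T_k$ or increase the imbalance.

Write $x_j$ and $C_j$ for the mean and covariance of cluster $j$, and put $G_j=C_j+x_jx_j^\top$. The resulting *normalized* clustering satisfies
$$
C_j\preceq I,\qquad\sum_jm_jx_j=0,\qquad\sum_jm_jG_j\preceq I .
$$
It suffices to bound $\lambda_k:=T_k/2$ for such clusterings.

A covariance is dominated by the second moment about any point, so
$$
C(q^A)\preceq\frac1{m_A}\sum_{j\in A}m_jG_j\preceq\frac1{m_A}I. \tag{1}
$$
Adding a second cluster when $A$ is a singleton, we obtain
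$$
\lambda_k\le1/m_A\qquad\text{whenever }1\le|A|\le k. \tag{2}
$$
The two smallest values of $\operatorname{tr}G_j$ have mass-weighted average at most $d$. Thus (1) also gives $\kappa\le d$.

Let $B_A$ be the covariance of the means $x_j$, $j\in A$, under the weights $m_j/m_A$. Then
$$
C(q^A)=\sum_{j\in A}\frac{m_j}{m_A}C_j+B_A,\qquad
\lambda_{\max}(B_{\{i,j\}})=\frac{m_im_j\|x_i-x_j\|^2}{(m_i+m_j)^2}\le\frac{m_j}{m_i}\|x_i-x_j\|^2. \tag{3}
$$

**Lemma 8.** *For a normalized clustering with imbalance at most $\beta$ and for $\xi\in(0,1/2]$, let $P=\{j:\|x_j\|^2\le d/\xi\}$. Then $m_P\ge1-\xi$, and $\operatorname{tr}G_j\le2d/\xi$ on $P$. Moreover, either $\lambda_2\le1+\xi$, or the imbalance of $P$ is at most $4\gamma/\xi^2$.*

*Proof.* The first two claims follow from Markov's inequality and $\operatorname{tr}C_j\le d$. For $i,j\in P$ we have $\|x_i-x_j\|^2\le4d/\xi$. If some such pair has $m_i/m_j>4d/\xi^2$, then (3) gives $\lambda(\{i,j\})\le1+\xi$. Otherwise the imbalance of $P$ is at most $\min\{\beta,4d/\xi^2\}\le4\gamma/\xi^2$. ∎

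## Appendix B: Proofs

### B.1 Proof of Proposition 2

(i) Shifts preserve the masses. By Definition 1, a shifted clustering with $T_\infty\le T$ has either $T_{\rm s}\ge T$ or $T_k\le\theta T$. So every shift counted by $R_{\mathcal U}$ is also counted by $\widehat R_{\mathcal U}$.

(ii) Choose a clustering in $\mathbb R^d$ with imbalance at most $\beta$ and a number $T$ such that
$$
\max\{T_{\rm s},T_\infty\}<T<T_k/\theta .
$$
We may take $T$ different from all values $2\lambda(A)$. Keep only an inclusion-minimal collection that is stable at $T$, and rescale its mass to one. It has more than $k$ members, and its proper subcollections are unstable at $T$.

Embed it in $\mathbb R^d\times\{0\}$, put $\mathcal U=\operatorname{span}\{e_{d+1}\}$, and translate one cluster by $se_{d+1}$. Neither this translation nor a structured shift changes the first $d$ coordinates. Hence proper subcollections stay unstable at $T$, and $R^k_{\mathcal U}(\theta T)=\infty$. The split radii are positive and invariant under translation, so $r_0:=R^{\rm s}_{\mathcal U}(T)$ does not depend on $s$.

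The critical temperature of the whole population is continuous in $s$. It is below $T$ at $s=0$ and tends to infinity with $s$. Let $s_0$ be the largest value at which it equals $T$. For $s>s_0$ we have $T_{\rm s}<T<T_\infty$, and translating back to $s_0$ shows that $R_{\mathcal U}(T)\le s-s_0$. ∎

### B.2 Proof of Theorem 3: the lower bound

The construction places layers of equal total mass in orthogonal subspaces.

**Lemma 9.** *For every $\xi\in(0,1/3]$ there is $D_0$ with the following property. Let $D\ge D_0$, $N\ge1$, and $Q\ge2$ be integers with $Q^N\le\xi D$. Then there is a clustering of point clusters in $\mathbb R^{(N+1)D}$, with imbalance $Q^N$, such that $\lambda([M])\le1$ and*
$$
\lambda(A)\ge(1-3\xi)(N+1)\qquad\text{whenever }2\le|A|\le\xi DQ .
$$

*Proof.* Put $L=N+1$, and split the space into $L$ orthogonal subspaces of dimension $D$, indexed by $s=0,\dots,N$. In subspace $s$, draw $Q^s$ independent uniformly random orthonormal bases. There are at most $2DQ^N\le D^2$ vectors in total.

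Two independent uniform unit vectors in $\mathbb R^D$ have inner product above $\xi$ with probability at most $e^{-\xi^2D/2}$ (Ball, 1997, Lemma 2.2). Choose $D_0\ge\max\{5,1/\xi\}$ so that $D^4e^{-\xi^2D/2}<1$ for all $D\ge D_0$. We can then fix the bases so that all pairwise inner products are at most $\xi$.

For each vector $u$ in subspace $s$, place a point cluster of mass $1/(LDQ^s)$ at $\sqrt{LD}\,u$. These clusters form *layer $s$*. Each layer has mass $1/L$ and contributes the identity on its subspace to the second moment. Hence $\lambda([M])\le1$.

Let $2\le|A|\le\xi DQ$. Let $s$ be the first layer that meets $A$, let $A_s$ be the intersection, and put $a=|A_s|$. Measure mass in units of one cluster of layer $s$. The remaining members of $A$ then have total mass
$$
\ell\le|A|/Q\le\xi D .
$$

*Case $a=1$.* There is at least one remaining member, so $\ell\ge Q^{-N}\ge1/(\xi D)$. All remaining points are orthogonal to the point in $A_s$. The variance along that point is therefore
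$$
\frac{LD\,\ell}{(1+\ell)^2}=\frac{LD}{2+\ell+1/\ell}\ge\frac{LD}{3+\xi D}\ge L .
$$

*Case $a\ge2$.* Distinct points have squared distance at least $2(1-\xi)LD$. Hence
$$
\operatorname{tr}C(q^{A_s})=\frac1{2a^2}\sum_{i,j\in A_s}\|x_i-x_j\|^2\ge\frac{a-1}{a}(1-\xi)LD .
$$
This covariance has rank at most $\min\{a-1,D\}$. Also $C(q^A)\succeq\frac a{a+\ell}C(q^{A_s})$. Consequently,
$$
\lambda(A)\ge\frac{(a-1)(1-\xi)LD}{(a+\ell)\min\{a-1,D\}} .
$$
The right side decreases in $a$ up to $a=D+1$ and increases afterwards. It is therefore at least
$$
\frac{(1-\xi)LD}{D+1+\ell}\ge\frac{1-\xi}{1+2\xi}L\ge(1-3\xi)L. \qquad∎
$$

To deduce the lower bound, put
$$
\xi=\varepsilon/3,\qquad c_\varepsilon=\min\{\xi^2/32,\ 1/(8D_0)\},\qquad g=\gamma^{1/N},
$$
and suppose that $k\le c_\varepsilon K_N$.

If $g\le1/(2c_\varepsilon)$, then $k\le d/(2N)$. The simplex bound in Appendix B.4 gives $\kappa\ge2N\ge N+1$.

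Otherwise set $D=\lfloor d/(N+1)\rfloor$ and $Q=\lfloor\xi g/4\rfloor$. Since $g\ge2$, we have $d\ge g^N\ge Ng$. Therefore
$$
D\ge\frac d{4N}\ge\frac g4\ge D_0,\qquad Q\ge\frac{\xi g}8\ge2,\qquad Q^N\le\frac{\xi\gamma}{4N}\le\min\{\beta,\xi D\}.
$$
Moreover, $\xi DQ\ge\xi^2K_N/32\ge k$. Lemma 9 now gives $\kappa\ge(1-\varepsilon)(N+1)$. ∎

### B.3 Proof of Theorem 3: the upper bound

Since $\kappa\le d$, we may assume $N\le d$. Take a normalized clustering and $\xi\in(0,1/2]$. We show that
$$
k\ge48\xi^{-7}K_N\quad\Longrightarrow\quad\lambda_k\le\frac{(1+\xi)^2(1+2\xi)}{(1-\xi)^2}\,N. \tag{4}
$$
Choosing $\xi$ small in terms of $\varepsilon$ then proves the bound.

By Lemma 8, we may assume that $P$ has imbalance at most $4\gamma/\xi^2$. Split $P$ into $N$ classes, each of imbalance at most $Q=(4\gamma/\xi^2)^{1/N}$. One class $J$ has $m_J\ge(1-\xi)/N$. Let $\bar m$ be its largest cluster mass, and set
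$$
h=\frac{\bar m}\xi,\qquad r=\Big\lceil\frac{2d}{\xi^3N}\Big\rceil\le\frac{3d}{\xi^3N}.
$$
Since $Q\le4\xi^{-2}\gamma^{1/N}$, the hypothesis gives $k\ge4rQ/\xi^2$.

Go through $J$ in any order, closing a block whenever its mass reaches $h$. This produces blocks $J_1,\dots,J_n$ with masses in $[h,(1+\xi)h]$, and a remainder of mass less than $h$. Each block has at least two clusters. Each block, and the remainder, has at most $2Q/\xi$ clusters.

If $n<r/\xi$, then $|J|\le(n+1)\,2Q/\xi\le4rQ/\xi^2\le k$. By (2), $\lambda_k\le N/(1-\xi)$.

Suppose instead that $n\ge r/\xi$. Then $m_J\le n(1+\xi)h+h\le(1+2\xi)nh$. The matrices $V_i=h^{-1}\sum_{j\in J_i}m_jG_j$ satisfy
$$
\frac1n\sum_iV_i\preceq\frac1{nh}I\preceq\sigma^2I,\qquad\operatorname{tr}V_i\le t,
$$
where
$$
\sigma^2=\frac{(1+2\xi)N}{1-\xi},\qquad t=\frac{2(1+\xi)d}{\xi}.
$$
We have $t/r\le\xi^2\sigma^2$ and $r/n\le\xi$. Apply Lemma 7 with uniform $\nu$, and let $A$ be the union of the $r$ selected blocks. Then $2\le|A|\le2rQ/\xi\le k$ and $m_A\ge rh$. By (1),
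$$
C(q^A)\preceq\frac1r\sum_{i\in S}V_i\preceq\frac{(1+\xi)^2\sigma^2}{1-\xi}I,
$$
which proves (4). ∎

### B.4 Proof of Theorem 4

For the lower bound, place equal point masses at the $d+1$ standard basis vectors of $\mathbb R^{d+1}$, and identify their affine hull with $\mathbb R^d$. Every collection has $\lambda(A)=1/|A|$. Hence $T_k/T_\infty=(d+1)/\min\{k,d+1\}$.

For the upper bound, take a normalized clustering and $\xi\in(0,1/4]$. Since $b\ge\ln2$, we may again assume the second alternative of Lemma 8. Split $P$ into $n=O_\xi(b)$ classes of imbalance at most $1+\xi$. The classes of mass at least $\xi/n$ together have mass at least $1-2\xi$. Since $\sum_jm_j\operatorname{tr}G_j\le d$, one of them, $J$, satisfies
$$
m_J\ge\frac\xi n,\qquad\sum_{j\in J}\frac{m_j}{m_J}\operatorname{tr}G_j\le t:=\frac d{1-2\xi}.
$$

If $|J|\le k/\xi$, its $\min\{k,|J|\}$ heaviest members have mass at least $\xi m_J$. Then (2) gives $\lambda_k\le n/\xi^2$.

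Otherwise apply Lemma 7 on $J$ with
$$
V_j=G_j,\qquad\nu_j=m_j/m_J,\qquad p=2\xi/k,\qquad\sigma^2=n/\xi,\qquad r=k.
$$
The selected set $A$ has $m_j/m_A\le(1+\xi)/k$. By (1),
$$
\lambda_k\le\frac{1+\xi}{1-2\xi}\big(\sigma+\sqrt{t/k}\big)^2
\le\frac{1+\xi}{1-2\xi}\Big((1+\xi)\frac tk+(1+\xi^{-1})\frac n\xi\Big).
$$
Taking $\xi$ small in terms of $\varepsilon$ finishes the proof. ∎

### B.5 Proof of Corollary 5

Put $y=kb/d$, fix $\varepsilon=1/2$, and let $y_0$ be a large absolute constant. If $y\le y_0$, then $b/\ln(1+y)\asymp d/k$ and $b\le y_0d/k$. Theorem 4 gives the first claim in this range.

Let $y>y_0$. For $N=\lceil2b/\ln y\rceil$ we have $\gamma^{1/N}\le\sqrt y$, so
$$
K_N\le\frac{k\ln y}{2\sqrt y}\le\frac k{c'_\varepsilon}.
$$
Theorem 3 gives $\kappa\le3N/2$.

For the lower bound, take $N=\lfloor\ln\gamma/(2\ln y)\rfloor\le b$. If $N\ge1$, then $K_N\ge(d/b)y^2=ky\ge k/c_\varepsilon$, so $\kappa\ge(N+1)/2$. This also holds if $N=0$. Together with $\kappa\ge1$ and $b=\ln\gamma+\ln2$, it proves the first claim.

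Now let $\beta=\infty$, so that $K_N=d^{1+1/N}/N$, and let $\varepsilon$ be arbitrarily small.

- For $\alpha<1$, apply Theorem 4.
- For $\alpha=1$, fix $a>0$ and take $N\sim a\ln d/\ln\ln d$. Then $K_N/d=(\ln d)^{1/a-1+o(1)}$. This tends to zero for $a>1$ and to infinity for $a<1$, so Theorem 3 gives both bounds.
- For $\alpha>1$, put $N=\lceil1/(\alpha-1)\rceil$. Then $k/K_N\to\infty$, and $k/K_{N-1}\to0$ if $N\ge2$. Theorem 3 and $\kappa\ge1$ give $\kappa\to N$. ∎

### B.6 Proof of Theorem 6(i)

We may assume $\beta\le2$. Put $n=\lfloor d/13\rfloor$ and $r=\lfloor n/5\rfloor$.

**The code.** For large $d$, there is a linear code $\mathcal C\subseteq\mathbb F_{13}^n$ of dimension $r$ with two properties:

- every nonzero word of $\mathcal C$ has weight above $n/2$;
- every nonzero word of $\mathcal C^\perp$ has weight at least $6$.

This is the usual Gilbert–Varshamov argument. For a uniformly random generator matrix, the probability that some nonzero message has a codeword of weight at most $n/2$ is at most
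$$
13^r\,2^n\,13^{-n/2}\le(2\cdot13^{-3/10})^n\to0 .
$$
The second property fails with probability at most $(13n)^5\,13^{-r}\to0$. The code has $M=13^r\ge2^{d/20}$ words for large $d$.

**The masses.** For $z\in\mathbb F_{13}^n$, define the character $\chi_z(w)=e^{2\pi\mathrm i\langle z,w\rangle/13}$ on $\mathcal C$. Write $z\equiv z'$ if $z-z'\in\mathcal C^\perp$. The characters of the distinct congruence classes form a basis of $\mathbb C^{\mathcal C}$.

Let $Z$ be the set of vectors of weight one or two, and let $Z_i=\{z\in Z:z_i\ne0\}$. For $\varnothing\ne A\subsetneq\mathcal C$ and $i\in[n]$, define
$$
\begin{aligned}
E&=\Big\{m\in\mathbb R^{\mathcal C}:\ \sum_{w\in\mathcal C}m_w\chi_z(w)=0\text{ for all }z\in Z\Big\},\\
E_{A,i}&=\Big\{m\in E:\ \sum_{w\in A}m_w\chi_z(w)=0\text{ for all }z\in Z_i\Big\}.
\end{aligned}
$$
The space $E$ contains the constant vectors. Under any probability vector in $E$, the coordinates of $w$ are uniform and pairwise independent.

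We claim that $E_{A,i}\ne E$. Suppose otherwise. Since $Z=-Z$, the complexification of $E$ is the annihilator of $\operatorname{span}\{\chi_z:z\in Z\}$. Thus $\mathbf 1_A\chi_z$ lies in this span for every $z\in Z_i$. The function $\mathbf 1_A$ is not constant, so it has a nonzero Fourier coefficient at some $y\not\equiv0$. It follows that
$$
y+z\text{ is congruent to an element of }Z\text{ for every }z\in Z_i. \tag{5}
$$
In particular, $y+e_i\equiv\omega$ for some $\omega\in Z$. There are two cases.

- If $\omega$ has weight two, choose $j\notin\operatorname{supp}\omega\cup\{i\}$ and take $z=e_i+e_j$. Then $y+z\equiv\omega+e_j$, which has weight three. It differs from each element of $Z$ by a nonzero vector of weight at most five, contradicting (5).
- If $\omega$ has weight one, take $z=e_i-\omega\equiv-y$. This vector is nonzero, so it belongs to $Z_i$. But $y+z\equiv0$, again contradicting (5).

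This proves the claim. Finitely many proper subspaces cannot cover a nonempty open subset of $E$. We may therefore choose a positive probability vector $m\in E$, with imbalance at most $\beta$, that lies in no $E_{A,i}$.

**The points.** Place a point cluster of mass $m_w$ at
$$
x_w=(e_{w_1},\dots,e_{w_n})\in(\mathbb R^{13})^n\subseteq\mathbb R^d .
$$
By pairwise independence, the population covariance is block diagonal with blocks $\frac1{13}\big(I-\frac1{13}\mathbf 1\mathbf 1^\top\big)$. Hence $\lambda(\mathcal C)=1/13$.

Suppose that a proper collection $A$ has $C(q^A)\preceq I/13$. Draw $w\in A$ with probabilities $m_w/m_A$. Fix a coordinate $i$ and a symbol $a$, and put $p=\Pr(w_i=a)$. Testing the covariance on the vector $e_a-\mathbf 1/13$ in block $i$ gives
$$
p(1-p)\le12/169 .
$$
So $p\le1/13$ or $p\ge12/13$. Each coordinate is therefore either uniform or has a symbol of probability at least $12/13$.

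If the second alternative held at every coordinate, two independent draws would have expected Hamming distance at most $2n/13$. However, no word has probability above $2/3$, so the draws differ with probability at least $1/3$. Their expected distance is then at least $n/6>2n/13$. Hence some coordinate $i$ is uniform.

For every $v$ supported in block $i$ and orthogonal to $\mathbf 1$, we now have $v^\top(I/13-C(q^A))v=0$. The matrix is positive semidefinite, so $C(q^A)v=v/13$. Taking $v=e_a-\mathbf 1/13$ shows that the indicator of $w_i=a$ is uncorrelated with every symbol indicator at every other coordinate.

Thus $w_i$ is uniform and independent of each $w_j$, $j\ne i$. This means that $m\in E_{A,i}$, a contradiction. Every proper collection therefore has $\lambda(A)>1/13$, and $T_{M-1}>T_\infty=2/13$. ∎

### B.7 Proof of Theorem 6(ii)

The case $T_\infty=0$ was covered in Appendix A.2. Otherwise normalize as there. It suffices to bound the number $M$ of retained clusters.

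Every collection has $\lambda(A)\ge1$, and $C_j\preceq(1-\eta)I$. By (3),
$$
\lambda_{\max}(B_A)\ge\eta\quad(|A|\ge2),\qquad m_j\|x_i-x_j\|^2\ge\eta m_i\quad(i\ne j). \tag{6}
$$
Let $P=\{j:\|x_j\|^2\le2d\}$, so that $m_P\ge1/2$. Let $i$ be its heaviest member. Summing the second inequality in (6) over $j$ gives
$$
(M-1)\eta m_i\le\sum_jm_j\|x_j\|^2+\|x_i\|^2\le3d .
$$
Hence $M\le1+6d|P|/\eta$. The same inequality shows that $P$ has imbalance at most $8d/\eta$. So $P$ splits into at most $1+\log_2(8d/\eta)$ classes of imbalance at most two. It remains to show that each class $J$ has $|J|<4d\,e^{20d/\eta}$.

Suppose not, and put $\sigma^2=\eta/20$. The function
$$
F(y)=\sum_{j\in J}e^{-\|x_j-y\|^2/(2\sigma^2)}
$$
is positive and vanishes at infinity, so it has a maximizer $y$. Set
$$
\nu_j=\frac{e^{-\|x_j-y\|^2/(2\sigma^2)}}{F(y)},\qquad V_j=(x_j-y)(x_j-y)^\top .
$$
The condition $\nabla^2F(y)\preceq0$ says that $\sum_j\nu_jV_j\preceq\sigma^2I$. Also,
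$$
\nu_j\le\frac1{F(0)}\le\frac{e^{20d/\eta}}{|J|}\le\frac1{4d}.
$$
Lemma 7 with $r=2d$ and $t=d\sigma^2$ gives a set $A\subseteq J$ of size $r$ with $\frac1r\sum_{j\in A}V_j\preceq8\sigma^2I$. Since $m_j/m_A\le2/r$, we obtain $B_A\preceq16\sigma^2I\prec\eta I$. This contradicts (6).

Combining the three counts gives $M\le2^{c'd/\eta}$ for an absolute constant $c'$. ∎
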